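# Recentered Posterior Sampling for Offline Reinforcement Learning in Kernel MDPs: Dimension-Free Rates and the Price of Adaptive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) from adaptively collected episodes in kernel Markov decision processes (MDPs), where rewards and backups of bounded functions lie in a Hilbert ball. This covers linear MDPs and overparameterized ReLU networks used through their tangent features. Pessimistic posterior sampling acts greedily on the minimum of several Langevin Monte Carlo (LMC) samples, and its known bound is linear in the effective dimension.

We draw the samples at a dimension-independent temperature, around a center computed by convex programming. The resulting polynomial-time algorithm has sub-optimality $O(H^2\sqrt{C_\pi d_\lambda\ln(AK)/K})$ against every comparator $\pi$. Here $H$ is the horizon, $K$ the number of episodes, $A$ the number of actions, $C_\pi$ the concentrability coefficient, and $d_\lambda$ the realized information gain plus a norm term. For polynomially wide networks this gives the rate $\tilde O(K^{-1/4})$ in every input dimension, and no dimension-free rate has a better exponent.

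Two lower bounds accompany this result. At $H=2$, every algorithm pays the factor $\sqrt{\ln A}$, and our bound is minimax optimal up to a factor $\ln K$. With exponentially many actions, one round of adaptivity can make learning impossible even when the data have rank three and cover an optimal policy. For the infinite-width ReLU kernel in dimension $d\gtrsim\ln K$, lower confidence bounds and unshifted pessimistic posterior sampling can lose $\Omega(1/\sqrt{\ln K})$ under every tuning.

## 1 Introduction

An offline learner receives a fixed set of episodes and must compete with any policy that those episodes cover. The usual way to do so is pessimism, which comes in two forms.

*Pointwise* methods lower the estimate at each state-action pair. They subtract a confidence width [JYW21; NTGNV22], or take a minimum over perturbed fits [NTA23a]. The pessimistic posterior sampling (PPS) framework of [PPS], our starting point, takes a minimum over LMC samples. These methods extend to overparameterized networks, where [PPS] states the bound $\tilde O(H^{2.5}\tilde d\sqrt{C_\pi/K})$ for an effective dimension $\tilde d$. That work asks whether posterior sampling can close its gap to the optimal rate, which is $\sqrt{dH}$ in linear MDPs.

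*Global* methods are pessimistic only at the initial state [ZWB21; XCJ+21; NTA23b]. They achieve a square-root dependence, but on the ambient dimension or on log-covering numbers of value and policy classes. For a wide network the ambient dimension exceeds $K$. The sharper pointwise bounds of [XZS+23] need uniform coverage and independent episodes, and the dimension-free bounds of [LHE22] need coverage of all policies. Covering numbers are also a recognized obstacle in online kernel RL [YJW+20; Vak24]; see [HSL26] for recent progress on Sobolev kernels.

We ask what can be achieved when the model is overparameterized, the coverage is partial, and the data are adaptive.

**Summary of Contributions and Results.** All results concern kernel MDPs with finitely many actions.

- We introduce *recentered posterior sampling* (RPS). It replaces $H^{2.5}\tilde d$ by $H^2\sqrt{\tilde d}$, for a fixed norm bound and up to logarithms. It allows adaptive data and does not split them (Theorem 1). To our knowledge, the resulting $\tilde O(K^{-1/4})$ rate is the first dimension-free guarantee for overparameterized offline RL under single-policy concentrability.
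- We determine the minimax rate for adaptive data of rank $O(D)$ and norm bound $O(\sqrt D)$ at $H=2$. It is $\sqrt{C_\pi D\ln A/K}$, up to a factor $\ln K$ (Theorem 2). With i.i.d. episodes there is a bound free of $A$, so the cost of adaptivity is unbounded.
- We show that the gap between $\tilde d$ and $\sqrt{\tilde d}$ reflects an exponential gap in sample complexity. On a two-action bandit in high dimension, the infinite-width pointwise rules lose $\Omega(1/\sqrt{\ln K})$ however they are tuned (Theorem 3).

**Borrowed ideas.** Our critic is that of [ZWB21], with added range constraints. Perturbed-leader actors [KV05] were used for offline linear RL in [GM24]. We use PAC-Bayes arguments with Gaussian perturbations in the manner of [LST02]. The new step is to use the PPS ensemble as the actor's perturbation. Its regret is then controlled on covered actions, and its complexity is controlled by the information gain.

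Lower bounds under adaptivity are known for regression [Lat23] and policy evaluation [M+23]. Our construction draws on holdout overfitting [DFH+15] and on the failure of uniform convergence in convex optimization [Fel16].

## 2 Preliminaries

### 2.1 Episodic Markov Decision Processes

The MDP has horizon $H$, finite state spaces $\mathcal S_h$ of arbitrary size, and $A\ge2$ actions. Rewards lie in $[0,1]$ and have means $r_h$. Write $\mathbb P_hV(s,a)=\mathbb E[V(s_{h+1})\mid s_h=s,a_h=a]$ and $\mathbb B_hV=r_h+\mathbb P_hV$. A policy $\pi$ has value functions $Q_h^\pi,V_h^\pi$ and occupancies $d_h^\pi$. We set
$$\mathrm{SubOpt}_\pi(\hat\pi)=\mathbb E\big[V_1^\pi(s_1)-V_1^{\hat\pi}(s_1)\big],$$
averaging over $s_1$ and over the internal randomness of $\hat\pi$.

For the algorithm we take $s_1$ to be fixed. A random initial state reduces to this case by prepending a step with zero reward and a constant feature.

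**Data collection.** There are $K\ge2$ episodes $(s_h^k,a_h^k,r_h^k)_{h\le H}$. Episode $k$ follows an unknown policy $\mu^k$, which may depend on the MDP and on the earlier episodes. As in [PPS], let
$$d_h^\mu=\frac1K\sum_kd_h^{\mu^k},\qquad C_\pi=\max_{h,s,a}\frac{d_h^\pi(s,a)}{d_h^\mu(s,a)}.$$

**Additional Notations.** The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. We write $\|x\|_\Lambda^2=x^\top\Lambda x$ and $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$. For $\delta\in(0,1)$, put $\iota=\ln(8HK/\delta)$ and $\xi=K^{-1/2}$.

### 2.2 Kernel MDPs and Overparameterized Features

**Assumption 1** (Kernel MDP). *There are $B\ge1$ and maps $\psi_h(s,a)$ into the unit ball of a Hilbert space with the following property. Each $r_h$, and each $\mathbb P_hV$ with $h<H$ and $\|V\|_\infty\le1$, equals $\langle\psi_h,w\rangle$ for some $\|w\|\le B$.*

**Assumption 2** (Features). *The learner knows $B$ and maps $\phi_h(s,a)$ into the unit ball of $\mathbb R^p$ such that, for all state-action pairs $x,x'$,*
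$$|\langle\phi_h(x),\phi_h(x')\rangle-\langle\psi_h(x),\psi_h(x')\rangle|\le1/(B^2K).$$

**Linear MDPs.** Take $\phi=\psi$, $p=d$ and $B=\sqrt d$.

**Neural function approximation.** Each pair $(s,a)$ is mapped to a unit input $x\in\mathbb R^d$. Let $\psi(x)$ be the function $w\mapsto x\mathbf 1\{w^\top x\ge0\}$ in $L^2$ of the Gaussian measure. Its kernel is the ReLU neural tangent kernel (NTK),
$$k(t)=\frac t4+\frac{t\arcsin t}{2\pi},\qquad t=\langle x,x'\rangle.\tag{1}$$
Assumption 1 is then an exact form of the completeness assumptions in [NTA23a; PPS]. A linear function $\langle\theta,x\rangle$ has NTK norm at most $2\|\theta\|$, since the constant function $2\theta$ represents it.

Let $\phi(x)=m^{-1/2}(\pm x\mathbf 1\{w_i^\top x\ge0\})_{i\le m}$ be the gradient at initialization of a two-layer network of width $m$. Its kernel is $t$ times the empirical measure of an intersection of two halfspaces. These sets have VC dimension $O(d)$. By the VC inequality, Assumption 2 holds with probability $1-\delta$ once $m\gtrsim B^4K^2(d+\ln(1/\delta))$.

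**Definition 1** (Complexity of the data). *With $\phi_h^k=\phi_h(s_h^k,a_h^k)$, let*
$$\Lambda_h=\lambda I+\sum_k\phi_h^k\phi_h^{k\top},\qquad\Gamma=\max_h\ln\det(\Lambda_h/\lambda),\qquad d_\lambda=\lambda B^2+\Gamma.$$
*The effective dimension is $\tilde d=\Gamma/\ln(1+K/\lambda)$.*

## 3 Recentered Posterior Sampling for Offline Reinforcement Learning

In PPS the spread of the samples must cover the estimation error, so the temperature grows with the dimension. RPS obtains pessimism by moving the center of the samples, and keeps the temperature at $H^2$. Its parameters are
$$R=BH,\qquad M=\lceil\log_2(AK)\rceil,\qquad\beta=21H\sqrt{Md_\lambda},$$
$$T=\big\lceil B^2\sqrt{MK(K+\lambda)}\,\big\rceil,\qquad N=\lceil8B^2K\ln(2THK/\delta)\rceil.$$

### 3.1 The Langevin Actor

---
**Algorithm 1** LMC-Ensemble

**Input:** step $h$, center $u\in\mathbb R^p$

1. Set $\eta=1/(K+\lambda)$ and $n=\lceil1+K/\lambda\rceil$.
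2. For each $i\le M$, start at $\zeta^i=0$ and repeat $n$ times, with fresh $g\sim\mathcal N(0,I)$:
$$\zeta^i\leftarrow\zeta^i-\eta\Lambda_h\zeta^i+H\sqrt{2\eta}\,g.$$
3. Set $w^i=u+\zeta^i$.

**Output:** the rule $a_w(s)=\arg\max_a\min_{i\le M}\langle\phi_h(s,a),w^i\rangle$, with ties broken by index

---

Let $\pi_h^u(\cdot|s)$ be the law of $a_w(s)$. If $u$ is the ridge estimate, this is a PPS rule.

### 3.2 Choosing the Center

Call $\theta$ *admissible at step $h$* if $\|\theta\|\le R$ and $|\langle\phi_h(s_h^k,a),\theta\rangle|\le2H$ for all $k$ and $a$. Set $\phi_{H+1}=0$ and $\theta_{H+1}=0$.

---
**Algorithm 2** RPS: Recentered Posterior Sampling

Set $u_h^1=0$ for all $h$. For $t=1,\dots,T$:

1. At each logged state $s$ of each step $h$, let $\hat\phi_h^t(s)$ be the average of $\phi_h(s,a_w(s))$ over $N$ fresh runs of Algorithm 1 with center $u_h^t$.
2. Choose admissible $\theta_1^t,\dots,\theta_H^t$ to minimize $\langle\hat\phi_1^t(s_1),\theta_1\rangle$ subject to
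$$\|\theta_h-\hat w_h^t(\theta_{h+1})\|_{\Lambda_h}\le\beta\quad\text{for all }h,$$
$$\text{where}\quad\hat w_h^t(\theta)=\Lambda_h^{-1}\sum_k\phi_h^k\big(r_h^k+\langle\hat\phi_{h+1}^t(s_{h+1}^k),\theta\rangle\big).$$
If this is infeasible, use $\theta^t=0$.
3. Set $u_h^{t+1}=u_h^t+\theta_h^t/T$.

**Output:** the policy $\hat\pi$ that draws $t\le T$ uniformly and follows independent runs of Algorithm 1 with centers $u_1^t,\dots,u_H^t$

---

Line 2 is a second-order cone program, so the running time is polynomial in $K,H,A,p,B,\lambda$ and $\ln(1/\delta)$. As usual, we treat convex programs as solved exactly. At deployment, each action is scored by $M$ inner products, as in PPS.

## 4 Theoretical Analysis

### 4.1 Guarantees of RPS

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\lambda\ge\iota$ in advance. For adaptively collected data, with probability at least $1-\delta$, the output of RPS satisfies*
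$$\mathrm{SubOpt}_\pi(\hat\pi)\lesssim H^2\sqrt{\frac{C_\pi\,(\lambda B^2+\Gamma)\ln(AK)}{K}}\qquad\text{for every policy }\pi.$$

**Corollary 1.** *Under the same assumptions, each of the following holds with probability at least $1-\delta$.*

*(a) With $\lambda=\iota$, the sub-optimality is $\tilde O\big(H^2\sqrt{C_\pi(\tilde d+B^2)/K}\big)$. In linear MDPs this is $\tilde O(H^2\sqrt{C_\pi d/K})$.*

*(b) If $K\ge B^2\iota^2$ and $\lambda=\sqrt K/B$, the sub-optimality is $O\big(H^2\sqrt{C_\pi B\ln(AK)}\;K^{-1/4}\big)$.*

Part (a) uses $\Gamma\le\tilde d\iota$, and part (b) uses $\Gamma\le K/\lambda$.

**Interpretation.** The bound does not depend on the width, the input dimension or the number of states. Part (b) needs no condition on the spectrum. No covering number appears because each LMC sample is within $d_\lambda$ nats of a law that does not depend on the data (Lemma A.4). The whole policy therefore costs $Md_\lambda$ nats per step.

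The exponent in part (b) cannot be improved.

**Proposition 1.** *For the NTK with $d\ge\lceil\sqrt K\rceil+1$, every learner has expected sub-optimality at least $K^{-1/4}/16$ on some i.i.d. instance with $H=1$ and $A=B=C_{\pi^*}=2$.*

### 4.2 The Price of Adaptive Data

The factor $\ln A$ in Theorem 1 enters through the ensemble size, but no algorithm avoids it.

**Theorem 2.** *Let $D\ge1$ and $A\ge17$ be integers, let $C\ge8$, and let $K$ be even. For every learner there are an MDP, a logging procedure and a comparator $\pi$ with the following properties.*

1. *$H=2$, and Assumptions 1 and 2 hold with $\phi=\psi$, $B^2=5D$ and $p=O(D\ln A)$. There are $O(DA)$ states.*
2. *The logger changes its policy once, and the data contain at most $3D$ distinct feature vectors at each step.*
3. *$C_\pi\le C$ with probability one.*
4. *The learner's policy satisfies*
$$\mathbb E\,\mathrm{SubOpt}_\pi(\hat\pi)\gtrsim\min\Big\{1,\sqrt{\frac{CD\ln A}{K}}\Big\}.$$

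*If $K\le\frac13CD\ln A$, then $\pi$ is an optimal policy.*

**Tightness.** Whenever $B^2\lesssim D$ and the data have rank $O(D)$, the choices $\delta=1/K$ and $\lambda=\iota$ give $d_\lambda\lesssim D\ln K$ at $H=2$. Theorems 1 and 2 then agree up to a factor $O(\ln K)$. The features in Theorem 2 are unit vectors, so the result also holds for the NTK, with $B$ doubled.

**Adaptivity is the cause.** With i.i.d. episodes, the known data-splitting argument [JYW21; NTA23a] gives a bound free of $A$ and $p$.

**Proposition 2.** *Under Assumptions 1 and 2, with $\lambda\ge\iota$ and $K\ge H$ i.i.d. episodes, pessimistic value iteration with data splitting achieves $\mathrm{SubOpt}_\pi\lesssim H^{2.5}d_\lambda\sqrt{C_\pi/K}$ for all $\pi$, with probability at least $1-\delta$.*

Take $D=1$, $C=8$ and $\ln A\ge K$. With i.i.d. episodes of the same rank and coverage, the error is $\tilde O(K^{-1/2})$. After one adaptive policy change it is $\Omega(1)$. In particular, no algorithm in our model has a guarantee of the form in [PPS, Theorem 2] for adaptive data and unrestricted $A$.

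### 4.3 Pointwise Pessimism in High Dimensions

Let $H=1$. Let $\hat f$ be the kernel ridge estimate for the NTK with parameter $\lambda$. Let $G_1,G_2,\dots$ be independent centered Gaussian processes with the corresponding posterior covariance, and let $\sigma^2(x)$ be their variance. A *pointwise rule* acts greedily on
$$\hat f-\alpha\sigma\qquad\text{or}\qquad\hat f+\alpha\min_{i\le M}G_i.$$
These are the infinite-width forms of the lower confidence bound and of PPS with exact samples.

**Theorem 3.** *There are absolute constants $c,c'>0$ such that for all $K\ge c'$ and $d\ge c'\ln K$ the following holds. Some two-action contextual bandit has i.i.d. noiseless data and $B=C_{\pi^*}=4$, yet with probability at least $1-e^{-cK}$ every pointwise rule has*
$$\mathrm{SubOpt}_{\pi^*}\ge\frac c{\sqrt{\ln K}}.$$
*This holds simultaneously for all $\lambda>0$, $\alpha\ge0$ and $M\ge1$.*

**Interpretation.** The tuning may depend on the data and on the true rewards. For small $\varepsilon$ and large $d$, these rules still need $\exp(\Omega(\min\{d,\varepsilon^{-2}\}))$ samples in the worst case, whereas RPS needs $\tilde O(\varepsilon^{-4})$. In high dimension a fresh input has a large posterior width even when it comes from the data distribution. A penalty large enough to reject uncovered actions also rejects covered ones.

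## 5 Conclusion and Discussion

**Conclusion.** With a pessimistic center, the minimum of a few LMC samples attains the square-root dependence on the effective dimension. This holds for adaptive data at a cost of $\sqrt{\ln A}$, which every algorithm must pay.

**What remains open.** We settle the dimension part of the question in [PPS], up to logarithms, but not the factor $\sqrt H$. We do not claim that the dependence on $C_\pi$ in Corollary 1(b) is optimal. The center is found by convex programming rather than by sampling, and networks enter only through their tangent features.

## References

- [AYPS11] Abbasi-Yadkori, Pál, Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
- [DFH+15] Dwork et al. Preserving statistical validity in adaptive data analysis. STOC 2015.
- [Fel16] Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS 2016.
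- [GM24] Golowich, Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. RLC 2024.
- [GMMM21] Ghorbani, Mei, Misiakiewicz, Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics, 2021.
- [HKZ12] Hsu, Kakade, Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. Electronic Communications in Probability, 2012.
- [HSL26] Hu, Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- [JYW21] Jin, Yang, Wang. Is pessimism provably efficient for offline RL? ICML 2021.
- [KV05] Kalai, Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- [Lat23] Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT 2023.
- [LHE22] Long, Han, E. An $L^2$ analysis of reinforcement learning in high dimensions with kernel and neural network approximation. 2022.
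- [LST02] Langford, Shawe-Taylor. PAC-Bayes and margins. NeurIPS 2002.
- [M+23] Madhow et al. Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.
- [NTA23a] Nguyen-Tang, Arora. VIPeR: provably efficient algorithm for offline RL with neural function approximation. ICLR 2023.
- [NTA23b] Nguyen-Tang, Arora. On sample-efficient offline reinforcement learning: data diversity, posterior sampling, and beyond. arXiv:2401.03301.
- [NTGNV22] Nguyen-Tang, Gupta, Nguyen, Venkatesh. Offline neural contextual bandits: pessimism, optimization and generalization. ICLR 2022.
- [PPS] Posterior sampling via Langevin Monte Carlo for offline reinforcement learning. Manuscript.
- [Tro12] Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- [Vak24] Vakili. Open problem: order optimal regret bounds for kernel-based reinforcement learning. COLT 2024.
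- [XCJ+21] Xie et al. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS 2021.
- [XZS+23] Xiong et al. Nearly minimax optimal offline reinforcement learning with linear function approximation. ICLR 2023.
- [YJW+20] Yang et al. On function approximation in reinforcement learning: optimism in the face of large state spaces. arXiv:2011.04622.
- [ZWB21] Zanette, Wainwright, Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS 2021.

# Appendices

## Appendix A. Supporting Lemmas

Throughout, $\mathbb E_{k-1}$ conditions on the first $k-1$ episodes.

**Lemma A.1** (Change of measure). *Suppose $\mathbb Ee^{X(\omega)}\le1$ for each $\omega$, and let $\rho_0$ be a law on $\omega$ that does not depend on the data. With probability at least $1-e^{-\iota}$, every law $\rho$ satisfies $\mathbb E_\rho X\le\mathrm{KL}(\rho\|\rho_0)+\iota$.*

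*Proof.* Apply Markov's inequality to $\mathbb E_{\rho_0}e^X$, and then the Donsker–Varadhan inequality. ∎

**Lemma A.2** (Exponential moments). *Each of the following variables satisfies $\mathbb Ee^X\le1$.*

*(a) $X=\frac1{2b^2}\|\sum_k\phi_h^k\epsilon_k\|_{\Lambda_h^{-1}}^2-\frac12\ln\det(\Lambda_h/\lambda)$. Here $\epsilon_k$ is determined by the first $k$ episodes, and is centered and $b$-sub-Gaussian given the history up to $(s_h^k,a_h^k)$.*

*(b) $X=\sum_k(\frac12\mathbb E_{k-1}Y_k-Y_k)$, where $Y_k\in[0,1]$ is determined by the first $k$ episodes.*

*Proof.* Part (a) is the mixture bound in the proof of [AYPS11, Theorem 1]. Part (b) follows from $e^{-y}\le1-y/2$ on $[0,1]$. ∎

**Lemma A.3** (Approximation). *For every $w$ there is $\theta$ with $\|\theta\|\le\|w\|$ and $\|\langle\psi_h,w\rangle-\langle\phi_h,\theta\rangle\|_\infty\le\|w\|\xi/B$.*

*Proof.* By the minimax theorem, the best error equals the maximum of $\langle\nu(\psi_h),w\rangle-\|w\|\|\nu(\phi_h)\|$ over signed measures with $\|\nu\|_1\le1$. Assumption 2 gives $\|\nu(\psi_h)\|^2\le\|\nu(\phi_h)\|^2+\xi^2/B^2$. Cauchy–Schwarz finishes the proof. ∎

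The next lemma concerns the discrete chain itself, so there is no discretization error to control.

**Lemma A.4** (Information in one sample). *Each $\zeta^i$ in Algorithm 1 has law $\mathcal N(0,\Sigma_h)$, where $\frac12H^2\Lambda_h^{-1}\preceq\Sigma_h\preceq2H^2\Lambda_h^{-1}$. There is a law $P_0$, not depending on the data, such that $\mathrm{KL}(\mathcal N(u,\Sigma_h)\|P_0)\le d_\lambda$ whenever $\|u\|\le R$.*

*Proof.* Unrolling the recursion gives $\Sigma_h=v(\Lambda_h)$, where
$$v(l)=2\eta H^2\sum_{j<n}(1-\eta l)^{2j}=\frac{H^2}l\cdot\frac{1-(1-\eta l)^{2n}}{1-\eta l/2}.$$
On $[\lambda,\lambda+K]$ we have $1/n\le\eta l\le1$. There $v$ is nonincreasing, while $lv(l)$ is nondecreasing with values in $[H^2/2,2H^2]$. This proves the first claim.

Let $P_0=\mathcal N(0,v(\lambda)I)$. For the eigenvalues $l_j$ of $\Lambda_h$, the ratios $\kappa_j=v(l_j)/v(\lambda)$ lie in $[\lambda/l_j,1]$. Hence
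$$\mathrm{KL}=\frac12\sum_j(\kappa_j-1-\ln\kappa_j)+\frac{\|u\|^2}{2v(\lambda)}\le\frac\Gamma2+\lambda B^2.\qquad∎$$

## Appendix B. Proof of Theorem 1

### B.1 Preparation

Write $Q_\theta=\langle\phi_h,\theta\rangle$, with the step clear from context. Let $\pi^t=(\pi_h^{u_h^t})_h$. The ensembles at different steps are independent, so the value of $\hat\pi$ is $\frac1T\sum_tV_1^{\pi^t}(s_1)$. Note that $d_\lambda\ge B^2\iota\ge2$ and $M\ge2$.

By the bounded-differences inequality, an average of $N$ i.i.d. vectors in the unit ball is within $(1+\sqrt{2L})/\sqrt N$ of its mean with probability at least $1-e^{-L}$. So, with probability at least $1-\delta/2$,
$$\|\hat\phi_h^t(s_h^k)-\phi_h(s_h^k,\pi_h^t)\|\le\xi/B\qquad\text{for all }t,h,k.\tag{2}$$

The first lemma passes from the sample to the occupancy $d_h^\mu$.

**Lemma B.1.** *For each $h$, with probability at least $1-3\delta/(8H)$:*

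*(i) $K\,\mathbb E_{d_h^\mu}[\phi_h\phi_h^\top]\preceq2\Lambda_h$;*

*(ii) $K\,\mathbb E_{d_h^\mu}\|\phi_h\|_{\Lambda_h^{-1}}^2\le4d_\lambda$;*

*(iii) $K\,\mathbb E_{d_h^\mu}(\max_aQ_\theta(s,a)-4H)_+\le12HMd_\lambda$ for every admissible $\theta$.*

*Proof.* Each part fails with probability at most $\delta/(8H)$.

(i) Let $X_k=\phi_h^k\phi_h^{k\top}$ and $Y=\sum_k(\frac12\mathbb E_{k-1}X_k-X_k)$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{W+Z}\le\operatorname{tr}e^{W+\ln\mathbb Ee^Z}$ for symmetric matrices with $W$ fixed [Tro12]. Also $\ln\mathbb E_{k-1}e^{-X_k}\preceq-\frac12\mathbb E_{k-1}X_k$. By induction, $\mathbb E\operatorname{tr}e^Y\le p$.

Following [HKZ12], we deduce $\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y\le K/2$. The matrix $e^Y-I-Y$ is positive semidefinite, so
$$\Pr(\lambda_{\max}(Y)\ge\iota)\le\frac{K/2}{e^\iota-1-\iota}\le Ke^{-\iota}.$$
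The claim follows from $Y\preceq\iota I$ and $\lambda\ge\iota$.

(ii) Let $\Lambda_{h,k}\preceq\Lambda_h$ be built from the episodes before $k$, and let $Y_k=\|\phi_h^k\|_{\Lambda_{h,k}^{-1}}^2\le1$. Then $\sum_kY_k\le2\sum_k\ln(1+Y_k)\le2\Gamma$. By Lemma A.2(b) and Markov's inequality,
$$K\,\mathbb E_{d_h^\mu}\|\phi_h\|_{\Lambda_h^{-1}}^2\le\sum_k\mathbb E_{k-1}Y_k\le4\Gamma+2\iota\le4d_\lambda.$$

(iii) Apply Lemmas A.1 and A.2(b) to $Y_k(\vartheta)=\mathbf 1\{\max_aQ_\vartheta(s_h^k,a)>2\}$. Use the prior $\mathcal N(0,\varsigma^2I)$, where $\varsigma^{-2}=2\ln(AK)$.

Take any $\theta'$ with $Q_{\theta'}(s_h^k,a)\le1$ for all $k,a$, and let $\rho=\mathcal N(\theta',\varsigma^2I)$. A union bound over actions gives $\mathbb E_\rho Y_k\le1/K$. At any state with $\max_aQ_{\theta'}>2$, the indicator has $\rho$-mean at least $1/2$. Therefore, for all such $\theta'$ at once,
$$\frac K4\,d_h^\mu\big(\max_aQ_{\theta'}>2\big)\le1+\|\theta'\|^2\ln(AK)+\iota.$$
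Apply this to $\theta'=\theta/b$ for every $b\ge2H$. Since $Q_\theta\le R$,
$$K\,\mathbb E_{d_h^\mu}(\max_aQ_\theta-4H)_+=2K\int_{2H}^\infty d_h^\mu\big(\max_aQ_\theta>2b\big)\,db\le8\iota R+\frac{4MR^2}H\le12HMd_\lambda.\qquad∎$$

Away from the data, a critic can be as large as $BH$. For the analysis we replace it by a bounded surrogate. Let $\mathrm{clip}$ truncate to $[-5H,5H]$, and define
$$\bar Q_\theta=\mathbb E_{\vartheta\sim\mathcal N(\theta,H^2I/\iota)}\,\mathrm{clip}(Q_\vartheta).$$
A standard normal $g$ satisfies $\mathbb E(|g|-z)_+\le e^{-z^2/2}$ for $z\ge0$. Taking $z=\sqrt\iota$ gives
$$|\bar Q_\theta-Q_\theta|\le H\xi\ \text{ wherever }|Q_\theta|\le4H,\qquad Q_\theta-\bar Q_\theta\le(Q_\theta-4H)_++H\xi\ \text{ everywhere.}\tag{3}$$

The next lemma takes the place of covering and data splitting.

**Lemma B.2.** *For each $h$ there is an event of probability at least $1-\delta/(8H)$ on which (2) implies the following. Let $t\le T$, let $\theta$ be admissible at step $h+1$, and put $\bar V=\bar Q_\theta(\cdot,\pi_{h+1}^t)$. If*
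$$\|\theta^\circ\|\le6R\qquad\text{and}\qquad\|Q_{\theta^\circ}-\mathbb B_h\bar V\|_\infty\le6H\xi,$$
*then $\|\hat w_h^t(\theta)-\theta^\circ\|_{\Lambda_h}\le\beta$. At least one such $\theta^\circ$ exists.*

*Proof.* By Assumption 1, $\mathbb B_h\bar V$ has norm at most $B+5HB\le6R$. Lemma A.3 gives existence.

For $\omega=(w^1,\dots,w^M,\vartheta)$, define $f_\omega(s)=\mathrm{clip}\,Q_\vartheta(s,a_w(s))$. For fixed $\omega$ this function does not depend on the data. The residual
$$\epsilon_k(f_\omega)=r_h^k+f_\omega(s_{h+1}^k)-\mathbb B_hf_\omega(s_h^k,a_h^k)$$
is conditionally centered and $6H$-sub-Gaussian. Consider
$$\rho_0=P_0^{\otimes M}\otimes\mathcal N(0,H^2I/\iota),\qquad\rho=\mathcal N(u_{h+1}^t,\Sigma_{h+1})^{\otimes M}\otimes\mathcal N(\theta,H^2I/\iota).$$
Then $\bar V=\mathbb E_\rho f_\omega$. Since $\|u_{h+1}^t\|\le R$, Lemma A.4 gives $\mathrm{KL}(\rho\|\rho_0)\le(M+1)d_\lambda$. For $h=H$, all these functions vanish and we take $\rho=\rho_0$.

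The residual is affine in $f$. Jensen's inequality and Lemmas A.1 and A.2(a) give, simultaneously for all $t$ and $\theta$,
$$\Big\|\sum_k\phi_h^k\epsilon_k(\bar V)\Big\|_{\Lambda_h^{-1}}^2\le36H^2\big(\Gamma+2(M+1)d_\lambda+2\iota\big)\le144H^2Md_\lambda.$$

By (2), (3) and admissibility, the $k$-th regression target equals $\langle\phi_h^k,\theta^\circ\rangle+\epsilon_k(\bar V)+e_k$ with $|e_k|\le8H\xi$. Moreover, $\|\sum_k\phi_h^ke_k\|_{\Lambda_h^{-1}}\le\|e\|_2\le8H$. Hence
$$\|\hat w_h^t(\theta)-\theta^\circ\|_{\Lambda_h}\le6\sqrt\lambda R+12H\sqrt{Md_\lambda}+8H\le\beta.\qquad∎$$

The last lemma shows what the minimum over samples achieves: the actor pays for the posterior width only at the comparator's action.

**Lemma B.3.** *For all $h,s,a$,*
$$\frac1T\sum_t\big[Q_{\theta_h^t}(s,a)-Q_{\theta_h^t}(s,\pi_h^t)\big]\le2H\sqrt{\ln M}\,\|\phi_h(s,a)\|_{\Lambda_h^{-1}}+4H\xi.$$

*Proof.* Fix the sequence $(\theta_h^t)$ and draw one independent ensemble $\zeta^1,\dots,\zeta^M$. Let $Z(b)=\min_i\langle\phi_h(s,b),\zeta^i\rangle$, and let $a_t$ maximize $Q_{u_h^t}(s,b)+Z(b)$ over $b$. Then $a_t$ has law $\pi_h^t(\cdot|s)$. Induction on the number of rounds gives the be-the-leader inequality
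$$Z(a)+\frac1T\sum_tQ_{\theta_h^t}(s,a)\le Z(a_1)+\frac1T\sum_tQ_{\theta_h^t}(s,a_{t+1}).$$

We take expectations. The Gaussian maximal inequality and Lemma A.4 give $-\mathbb EZ(a)\le2H\sqrt{\ln M}\|\phi_h(s,a)\|_{\Lambda_h^{-1}}$. Next, $Z(b)>0$ requires all $M$ samples to be positive, and each has variance at most $H^2$. Thus
$$\mathbb EZ(a_1)\le\sum_b\mathbb EZ(b)_+\le A2^{1-M}H\le2H\xi.$$

Finally, the ensembles centered at $u_h^t$ and $u_h^{t+1}$ have KL divergence at most $MB^2(K+\lambda)/T^2$. By Pinsker's inequality and the choice of $T$, their total variation distance is at most $\xi/B$. Replacing $a_{t+1}$ by $a_t$ therefore costs at most $2R\xi/B=2H\xi$. ∎

### B.2 Proof of Theorem 1

With probability at least $1-\delta$, inequality (2) and Lemmas B.1 and B.2 hold for all $h$. Work on this event. Write $Q_h^t=Q_{\theta_h^t}$ and $\bar V_h^t=\bar Q_{\theta_h^t}(\cdot,\pi_h^t)$.

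**Pessimism.** By Lemma A.3 there are vectors $\theta_h^*$ with $\|\theta_h^*\|\le R$ and $\|Q_{\theta_h^*}-Q_h^{\pi^t}\|_\infty\le H\xi$. They are admissible. By (3), $\bar Q_{\theta_{h+1}^*}(\cdot,\pi_{h+1}^t)$ is uniformly within $2H\xi$ of $V_{h+1}^{\pi^t}$.

Lemma B.2 therefore applies with $\theta=\theta_{h+1}^*$ and $\theta^\circ=\theta_h^*$, so $\theta^*$ is feasible in Line 2. Optimality of $\theta^t$, together with (2) and (3), gives
$$\bar V_1^t(s_1)\le V_1^{\pi^t}(s_1)+4H\xi.\tag{4}$$

**Comparison.** For any $\pi$, telescoping gives
$$V_1^\pi(s_1)-\bar V_1^t(s_1)=\sum_h\mathbb E_\pi\Big[\underbrace{(\mathbb B_h\bar V_{h+1}^t-Q_h^t)(s_h,a_h)}_{I_1}+\underbrace{Q_h^t(s_h,a_h)-Q_h^t(s_h,\pi_h^t)}_{I_2}+\underbrace{Q_h^t(s_h,\pi_h^t)-\bar V_h^t(s_h)}_{I_3}\Big].$$

For $I_1$, take $\theta^\circ$ from Lemma B.2 with $\theta=\theta_{h+1}^t$. Feasibility gives $\|\theta^\circ-\theta_h^t\|_{\Lambda_h}\le2\beta$. By Lemma B.1(i),
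$$\mathbb E_\pi I_1\le6H\xi+\sqrt{C_\pi\mathbb E_{d_h^\mu}\langle\phi_h,\theta^\circ-\theta_h^t\rangle^2}\le6H\xi+2\beta\sqrt{2C_\pi/K}.$$

For $I_2$, Lemmas B.3 and B.1(ii) give
$$\frac1T\sum_t\mathbb E_\pi I_2\le4H\sqrt{C_\pi d_\lambda\ln M/K}+4H\xi.$$

For $I_3$, inequality (3) and Lemma B.1(iii) give
$$\mathbb E_\pi I_3\le H\xi+12HC_\pi Md_\lambda/K.$$

Let $z=C_\pi Md_\lambda/K$. Summing over $h$, averaging over $t$ and using (4), we get $\mathrm{SubOpt}_\pi(\hat\pi)\lesssim H^2(\sqrt z+z)$. This proves the theorem when $z\le1$. When $z>1$, use $\mathrm{SubOpt}_\pi\le H$. ∎

## Appendix C. Proof of Theorem 2

Each initial state offers two branches. In one, a rewarding action is available unusually often. In the other, the logger inspects its first batch and selects an action that only appears to be. The learner cannot tell which branch is which.

### C.1 Construction

Let $q=\lfloor\sqrt{A-1}\rfloor\ge4$, so that $\ln q\ge\frac13\ln A$. Put
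$$\varepsilon=\tfrac12\min\big\{1,\sqrt{CD\ln q/K}\big\}.$$

Take the complete bipartite graph with $q$ vertices on each side. Label its edges by distinct nonzero vectors of $\mathbb F_2^r$, where $2^r\le2A$. For $z\in\mathbb F_2^r$, put $\chi_e(z)=(-1)^{e\cdot z}$. Call $e$ *open* at $z$ if $\chi_e(z)=1$.

Assign unit vectors $g_v$ of dimension $O(\ln q)$ to the vertices. Opposite sides use orthogonal subspaces, and distinct vertices on one side have inner product in $[0,\frac12]$. To obtain these, take normalized random sign vectors $y_v$ with pairwise inner products in $[-\frac13,\frac13]$, and use $(\frac12,\frac{\sqrt3}2y_v)$.

A *cell* is a pair $c=(j,b)\in[D]\times\{0,1\}$. Each cell has its own orthogonal copy $g_v^c$ of these vectors. Let $g_0$ be a further orthogonal unit vector.

**Hidden variables.** Draw independent uniform bits $b_j$, and an independent uniform vertex $v_c$ for each cell. Call $(j,b_j)$ *true* and $(j,1-b_j)$ *false*. In each true cell, draw a uniform edge $e_c$ containing $v_c$.

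**Step 1.** The state $j$ is uniform on $[D]$. Action $b\in\{0,1\}$ pays $1$ and leads to the state $((j,b),z)$. If this cell $c$ is true, $z$ has density $1+2\varepsilon\chi_{e_c}(z)$ with respect to the uniform law. Otherwise $z$ is uniform.

All other actions are copies of *pass*, which pays $0$ and leads to $((j,b),z)$ with $b$ and $z$ uniform. The features are $3D$ orthonormal vectors, one for each state and each of these three choices.

**Step 2.** The actions are the edges and copies of *idle*. At $(c,z)$, an open edge $\{v,v'\}$ has feature $(g_v^c+g_{v'}^c)/\sqrt2$. Every other action has feature $g_0$. Rewards are deterministic, with parameter
$$\tfrac34g_0+\sqrt2\sum_cg_{v_c}^c.$$
An open edge pays $1$ if it contains $v_c$, and between $0$ and $\frac12$ otherwise. All other actions pay $\frac34$. The features do not depend on the hidden variables, and property 1 holds.

**The logger.** In the first $K/2$ episodes it plays $0$ and $1$ with probability $2/C$ each, passes otherwise, and then idles. The *visits* to cell $(j,b)$ are the values $z$ observed after action $b$ at $j$. Within each cell, define
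$$L_e=\prod_{\text{visits }z}\big(1+2\varepsilon\chi_e(z)\big),\qquad Z_v=\sum_{e\ni v}L_e.$$
Call an edge *plausible* if both its endpoints satisfy $Z_v\le16q$.

The logger now names at most one edge in each cell. In a true cell it names $e_c$. In a false cell it names each plausible $e\ni v_c$ with probability $L_e/(32q)$. These probabilities sum to at most $\frac12$, and with the remaining probability it names nothing.

In the last $K/2$ episodes it passes and then plays the named edge, or idles if there is none. This gives property 2.

**The comparator.** Let $\pi$ play $b_j$ and then $e_c$. Its occupancy ratio is $C$ at step 1. At step 2 the ratio is at most $8$, because $1+2\varepsilon\chi_e\le2$. This gives property 3. Its value is $\frac{15}8+\frac\varepsilon4$. If $K\le\frac13CD\ln A$, then $\varepsilon=\frac12$ and this value is $2$, which is optimal.

### C.2 Analysis

We reveal the named edges to the learner, which can only help it.

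**Unnamed edges are useless.** Condition on the learner's view and on all the bits $b_j$. This determines the transitions.

If an edge is named in cell $c$, its two endpoints have equal likelihood of being $v_c$. So $v_c$ is uniform on them. If nothing is named, the likelihoods of the $2q$ vertices differ by at most a factor $2$. So each has posterior probability at most $1/q$.

In both cases, any unnamed edge contains $v_c$ with probability at most $\frac12$. Its conditional mean reward is therefore at most $\frac34$.

It follows that action $b_j$ has conditional value at most $\frac{15}8+\frac\varepsilon4$, action $1-b_j$ at most $\frac{15}8$, and pass at most $1$. Hence
$$\mathbb E\,\mathrm{SubOpt}_\pi(\hat\pi)\ge\frac\varepsilon{4D}\sum_j\mathbb E\big[1-\hat\pi_1(b_j\mid j)\big].\tag{5}$$

**The true cell is hard to identify.** Fix $j$. Given the step-1 states and actions, only the visits and named edges of its two cells carry information about $b_j$. Indeed, the states in the second batch are independent of the hidden variables. Its actions and rewards are functions of those states and the named edges.

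Let $\nu$ be the uniform law on the sequence $\mathbf z$ of visits to a cell. In a true cell, the pair $(\mathbf z,e)$ has probability $\nu(\mathbf z)L_e/q^2$. In a false cell, for plausible $e$, it has probability
$$\nu(\mathbf z)\cdot\frac1q\cdot\frac{L_e}{32q}=\frac1{32}\cdot\frac{\nu(\mathbf z)L_e}{q^2}.$$

Let $P^*$ be the law of the view when both cells of $j$ are generated as true cells. Let $G$ be the event that both named edges are plausible. The laws of the view given $b_j=0$ and given $b_j=1$ both dominate $\frac1{32}P^*(\cdot\cap G)$.

Consider an endpoint $v$ of a named edge under $P^*$, in a cell with $n$ visits. Orthogonality of the characters gives
$$\mathbb E[Z_v\mid n]=q-1+(1+4\varepsilon^2)^n.$$
The count $n$ is binomial with mean $K/(CD)$, so $\mathbb E(1+4\varepsilon^2)^n\le e^{4\varepsilon^2K/(CD)}\le q$. By Markov's inequality, $P^*(Z_v>16q)\le\frac18$. There are four endpoints, so $P^*(G)\ge\frac12$.

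The two laws thus share mass at least $1/64$, and $\mathbb E[1-\hat\pi_1(b_j\mid j)]\ge1/128$. By (5), the expected sub-optimality is at least $\varepsilon/512$. By averaging, some fixed choice of the hidden variables and of the logger's random seed attains this bound. ∎

### C.3 Proof of Proposition 2

Give each step its own fold of $K'=\lfloor K/H\rfloor$ episodes. Let $\Lambda_h'$ be the fold's covariance matrix and $\Gamma_h'=\ln\det(\Lambda_h'/\lambda)\le\Gamma$. At step $h$, fit $r+\hat V_{h+1}$ by ridge regression and subtract
$$b_h=cH\sqrt{\lambda B^2+\Gamma_h'}\,\|\phi_h\|_{(\Lambda_h')^{-1}}+H\xi.$$
Truncate to $[0,H-h+1]$ to obtain $\hat Q_h$, and act greedily.

The function $\hat V_{h+1}$ is independent of fold $h$. For a large absolute constant $c$, Lemmas A.2(a) and A.3 therefore give $0\le\mathbb B_h\hat V_{h+1}-\hat Q_h\le2b_h$ with probability at least $1-e^{-\iota}$. Telescoping gives $\mathrm{SubOpt}_\pi\le2\sum_h\mathbb E_\pi b_h$. Every fold has occupancy $d^\mu$, so Lemma B.1(ii), applied to each fold, completes the proof. ∎

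## Appendix D. Proofs of Theorem 3 and Proposition 1

### D.1 Preparation

For $d\ge c'\ln K$, choose orthonormal vectors $e_1,\dots,e_6$. Orthogonal to these, choose unit vectors $y_1,\dots,y_{2K}$ with $|\langle y_i,y_j\rangle|\le\frac12$ for $i\ne j$. Random sign vectors provide them. Put
$$x_i=\frac{e_5+y_i}{\sqrt2},\qquad J=\lceil2\ln(4K)\rceil,\qquad s^2=\frac1{12\pi\sqrt J},\qquad\Delta=\frac{s^2}{32}.$$

The next lemma uses the familiar fact that the high-degree part of a kernel is nearly diagonal in high dimension [GMMM21].

**Lemma D.1.** *The NTK Gram matrix of $x_1,\dots,x_{2K}$ is at least $s^2I$.*

*Proof.* By (1), $k(t)=t/4+\sum_{n\ge0}a_nt^{2n+2}$, where
$$a_n=\frac{\binom{2n}n}{2\pi\,4^n(2n+1)},\qquad a_n\ge\frac1{12\pi n^{3/2}}\ \text{ for }n\ge1.$$
Let $k_J$ be the part of the series with $n\ge J$. Then $k-k_J$ is a positive semidefinite kernel, and $k_J(1)\ge2s^2$.

Distinct $x_i$ have inner product in $[\frac14,\frac34]$. The off-diagonal entries for $k_J$ are therefore at most $(3/4)^{2J}k_J(1)\le k_J(1)/(4K)$. Gershgorin's theorem finishes the proof. ∎

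### D.2 Proof of Theorem 3

There are three equally likely types of context. In type III, the index $i$ is uniform on $[2K]$.

| Type | Good input (reward) | Bad input (reward) | Probability that the good input is logged |
|---|---|---|---|
| I | $e_1$ ($1$) | $e_2$ ($1-\Delta$) | $1/4$ |
| II | $e_4$ ($1/8$) | $x_0=(e_1+e_3)/\sqrt2$ ($0$) | $1$ |
| III | $x_i$ ($\Delta$) | $e_6$ ($0$) | $1/2$ |

The reward is linear, with parameter $e_1+(1-\Delta)e_2-e_3+e_4/8+\sqrt2\Delta e_5$ of norm at most $2$. So $B=4$ is valid, and $C_{\pi^*}=4$.

Let $n_j$ count the occurrences of $e_j$ in the data. With probability at least $1-e^{-cK}$,
$$K/13\le n_1\le K/10,\qquad n_2\ge K/5,\qquad n_6\ge K/7.$$
Fix such a dataset.

Since $k(0)=0$, the regression and the posterior split over the orthogonal blocks $\{e_1,x_0\}$, $\{e_2\}$, $\{e_4\}$, $\{e_6\}$ and $\{x_i\}_{i\ge1}$. Since $k(1)=\frac12$, for $j\in\{1,2,4,6\}$ we have
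$$\hat f(e_j)=\frac{n_j\,r(e_j)}{n_j+2\lambda},\qquad\sigma^2(e_j)=\frac\lambda{n_j+2\lambda},\qquad\hat f(x_0)=\frac3{4\sqrt2}\hat f(e_1).$$

On the last block the labels are interpolated by a function of norm at most $2\sqrt2\Delta$. The ridge fit has no larger norm, so $\hat f(x_i)\le2\Delta$ for $i\ge1$. At least half of these $x_i$ are absent from the data. For each absent one, Lemma D.1 gives
$$\sigma^2(x_i)=\min_\gamma\Big\|\psi(x_i)-\sum_k\gamma_k\psi(x^k)\Big\|^2+\lambda\|\gamma\|^2\ge s^2,$$
where $x^k$ are the logged inputs.

In every context, the good and bad inputs lie in different blocks. Their scores are thus $\hat f+\sigma Y$ and $\hat f+\sigma Y'$, with $Y,Y'$ i.i.d. Here $Y$ is either $-\alpha$, or $\alpha$ times a minimum of $M$ standard normals. We use two facts:

- $\Pr(Y<-t)\ge\Pr(Y>t)$ for all $t\ge0$.
- $\Pr(Y\le Y',\,Y\in I)\ge\frac12\Pr(Y\in I)$ for every lower half-line $I$, by symmetry.

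**Case 1: $\lambda\ge\Delta K$.** Let $z=2\lambda/n_1\ge20\Delta$. Then
$$(1-\Delta)(1+z)>1+z/2\ge1+2\lambda/n_2,$$
so $\hat f(e_2)>\hat f(e_1)$. Also $\sigma(e_1)\ge\sigma(e_2)$. In type I the bad action wins whenever $Y\le\min\{Y',0\}$, which has probability at least $\frac14$. The loss is at least $\Delta/12$.

**Case 2: $\lambda<\Delta K$ and $\Pr(|Y|\le\frac18)\ge\frac34$.** Now $\hat f(x_0)\ge\frac3{4\sqrt2(1+26\Delta)}\ge\frac12$, while $\hat f(e_4)\le\frac18$ and $\sigma\le1$. In type II the bad action wins whenever $|Y|,|Y'|\le\frac18$. The loss is at least $1/48$.

**Case 3: $\lambda<\Delta K$ and $\Pr(|Y|>\frac18)>\frac14$.** Now $\sigma(e_6)\le\sqrt{7\Delta}\le s/2$. The event $\{Y\le Y',\,Y<-\frac18\}$ has probability at least $\frac1{16}$. On this event, for an absent $x_i$, the good score minus the bad score is at most
$$2\Delta+\big(\sigma(x_i)-\sigma(e_6)\big)Y\le2\Delta-s/16<0.$$
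The loss is at least $\Delta/96$.

In every case the loss is at least $\Delta/96\gtrsim1/\sqrt{\ln K}$. ∎

Truncating the scores, as in [PPS], only turns some strict preferences into ties. If each context appears with both orderings of its actions and ties are broken by index, the bound holds with half the constant.

### D.3 Proof of Proposition 1

Let $D=\lceil\sqrt K\rceil$ and $\varepsilon=K^{-1/4}/8$, and draw $b\in\{\pm1\}^D$ uniformly. Take orthonormal vectors $e_0,\dots,e_D$. The context $j$ is uniform on $[D]$. Action $a\in\{\pm1\}$ has input $(e_0+ae_j)/\sqrt2$ and a Bernoulli reward with mean $\frac12+\varepsilon ab_j$.

The mean reward is linear with a parameter of norm at most $1$, so $B=2$ is valid. Uniform logging gives $C_{\pi^*}=2$.

Flipping $b_j$ changes the law of the data by at most $18\varepsilon^2K/D\le\frac12$ in KL divergence, and hence by at most $\frac12$ in total variation. Every learner therefore errs at $j$ with probability at least $\frac14$. Each error costs $2\varepsilon$, so the expected sub-optimality is at least $\varepsilon/2=K^{-1/4}/16$. ∎
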